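# An elementary proof of the optimal rates for spectral methods with random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Mücke showed that spectral regularization methods keep their optimal learning rates when a vector-valued kernel is replaced by a random feature approximation. We give a short proof of their theorem. Beyond the spectral theorem, it uses only Bernstein's inequality for vectors in a Hilbert space. It needs no concentration inequality in operator norm, no operator Lipschitz theorem, and neither the Cordes inequality nor an operator interpolation inequality. The argument also removes the factor $\log n$ from the number of features and lowers its exponent for smooth targets.

## 1 Introduction

Kernel methods attain optimal rates in nonparametric regression, but they work with an $n\times n$ Gram matrix, which is costly for large samples. Random feature approximation (RFA), introduced by Rahimi and Recht (2007), replaces the kernel by an average of $M$ random terms. One then wants to know how large $M$ must be for the optimal rate to survive.

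For kernel ridge regression (KRR), Rudi and Rosasco (2017) answered this under source and capacity conditions. In the basic case they need $M\gtrsim\sqrt n\log n$. Lanthaler and Nelsen (2023) removed the logarithm in the capacity independent case and allowed vector-valued outputs. Nguyen and Mücke (2025) treated all spectral methods, vector-valued kernels, and all smoothness and capacity exponents with $2r+b>1$. Their theorem reappears with the same thresholds in Nguyen and Mücke (2026). For scalar KRR, Wang (2026) reaches rougher targets under an embedding condition, again with a logarithmic factor in $M$.

The proof in Nguyen and Mücke (2025) goes through 23 auxiliary statements and nine concentration events. Besides Bernstein's inequality for vectors, it imports four results on non-commuting operators: the operator Bernstein inequality (Tropp, 2012; Minsker, 2017), perturbation bounds for powers in operator norm, the Cordes inequality, and an interpolation inequality.

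**Contribution.** We prove the whole theorem with four short propositions and none of these four results. Features and data are treated as two instances of one sampling model, in which the required operator comparisons come from a single Monte Carlo bound in Hilbert–Schmidt norm.

The main difficulty is to bound a regularized empirical operator from below. A direct Hilbert–Schmidt estimate needs a sample that is too large by a factor $d$, the effective dimension. We cut the sample into $J$ independent blocks and multiply their truncated errors, which reduces this factor to $d^{1/J}$. For a fixed $J$, the hypotheses of the theorem leave that much room. The only exception is the feature sample for $r\le\frac12$, and there it is enough to control one vector. The resulting thresholds are compared with earlier ones in Table 1.

*Table 1: Order of the number of features that suffices for the optimal rate. The exponents $r,b$ are defined in Assumptions 3.3 and 3.4.*

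| Reference | Method | $r=\frac12,\ b=1$ | $r>1$ |
|---|---|---|---|
| Rudi and Rosasco (2017) | KRR, scalar | $\sqrt n\log n$ | – |
| Lanthaler and Nelsen (2023) | KRR, vector-valued | $\sqrt n$ | – |
| Nguyen and Mücke (2025, 2026) | spectral, vector-valued | $\sqrt n\log n$ | $n^{\frac{2r}{2r+b}}\log n$ |
| This paper | spectral, vector-valued | $\sqrt n$ | $n^{\frac{2r+b-1}{2r+b}}$ |

Section 2 fixes the setting, Section 3 states and discusses the theorem, and the appendix contains the complete proof.

**Notation.** Hilbert spaces are real and separable, and all maps are measurable. We write $u\otimes v=\langle\cdot,v\rangle u$. The symbol $\|\cdot\|$ denotes the norm of a vector or the operator norm, and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. For a positive operator $A$ we put $A_\lambda=A+\lambda I$ and $\mathcal N_A(\lambda)=\operatorname{tr}(AA_\lambda^{-1})$. The relation $A\preceq B$ means that $B-A$ is positive. Thus $A_\lambda\preceq c^2B_\lambda$ is equivalent to $\|B_\lambda^{-1/2}A_\lambda^{1/2}\|\le c$.

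## 2 Setup

The setting is that of Nguyen and Mücke (2025). The data $(x_j,y_j)_{j\le n}$ are drawn independently from a distribution $\rho$ on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a Banach space and $\mathcal Y$ a Hilbert space. The target is the regression function $g_\rho(x)=\int y\,\rho(dy|x)$. Errors are measured in $L^2=L^2(\mathcal X,\rho_X;\mathcal Y)$, where $\rho_X$ is the law of the inputs.

### 2.1 Kernel Methods with RFA

Let $(\Omega,\pi)$ be a probability space and $\varphi^{(1)},\dots,\varphi^{(p)}:\mathcal X\times\Omega\to\mathcal Y$. Draw $\omega_1,\dots,\omega_M$ from $\pi$, independently of each other and of the data. The kernel and its approximation are

$$
\begin{aligned}
K_\infty(x,x')&=\sum_{i=1}^p\int\varphi^{(i)}(x,\omega)\otimes\varphi^{(i)}(x',\omega)\,d\pi(\omega),\\
K_M(x,x')&=\frac1M\sum_{j=1}^M\sum_{i=1}^p\varphi^{(i)}(x,\omega_j)\otimes\varphi^{(i)}(x',\omega_j).
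\end{aligned}
$$

The reproducing kernel Hilbert space $\mathcal H_M$ of $K_M$ has finite dimension. With $K_{M,x}y=K_M(\cdot,x)y$, its elements satisfy $f(x)=K_{M,x}^*f$.

### 2.2 Kernel-induced operators and spectral regularization functions

Let $\mathcal L_\infty$ and $\mathcal L_M$ be the integral operators of the two kernels on $L^2$, and let $\mathcal S_M:\mathcal H_M\to L^2$ be the inclusion. Then $\mathcal L_M=\mathcal S_M\mathcal S_M^*$. We also use

$$
\Sigma_M=\mathcal S_M^*\mathcal S_M=\mathbb E_x\,K_{M,x}K_{M,x}^*,\qquad
\widehat\Sigma_M=\frac1n\sum_{j=1}^nK_{M,x_j}K_{M,x_j}^*,\qquad
\widehat{\mathcal S}_M^*\mathbf y=\frac1n\sum_{j=1}^nK_{M,x_j}y_j .
$$

A *regularization function* of qualification $\nu$ is a family $\phi_\lambda:[0,1]\to\mathbb R$, $\lambda\in(0,1]$, with residuals $r_\lambda(t)=1-t\phi_\lambda(t)$, such that for $0<t\le1$

$$
|t\phi_\lambda(t)|\le D,\qquad|\phi_\lambda(t)|\le E/\lambda,\qquad|r_\lambda(t)|\,t^q\le\gamma_q\lambda^q\quad(0\le q\le\nu).\tag{2.1}
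$$

If the constant $\kappa$ of Assumption 3.2 exceeds $1$, the interval $[0,1]$ is to be read as $[0,\kappa^2]$, so that it contains the spectra of our operators. Examples are Tikhonov regularization, spectral cut-off and gradient descent. The estimator, defined for $\lambda\in(0,1]$, is

$$
f_\lambda^M=\phi_\lambda(\widehat\Sigma_M)\,\widehat{\mathcal S}_M^*\mathbf y .
$$

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 3.1 (Data Distribution).** For some $Q,Z>0$, all integers $k\ge2$ and $\rho_X$-almost all $x$, we have $\int\|y\|^k\rho(dy|x)\le\frac12k!\,Z^{k-2}Q^2$.

Taking $k=2$ shows that $\|g_\rho(x)\|\le Q$ almost surely.

**Assumption 3.2 (Kernel).** Almost surely, $\sum_{i=1}^p\|\varphi^{(i)}(x,\omega)\|^2\le\kappa^2$.

**Assumption 3.3 (Source Condition).** For some $r,R>0$, we have $g_\rho=\mathcal L_\infty^rh$ with $\|h\|_{L^2}\le R$.

**Assumption 3.4 (Effective Dimension).** For some $c_b>0$ and $b\in[0,1]$ with $2r+b>1$, we have $\mathcal N_{\mathcal L_\infty}(\lambda)\le c_b\lambda^{-b}$ for all $\lambda>0$.

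We keep the decomposition used by Nguyen and Mücke. With $f_\lambda^*=\mathcal S_M^*\phi_\lambda(\mathcal L_M)g_\rho$,

$$
\|g_\rho-\mathcal S_Mf_\lambda^M\|_{L^2}\le\underbrace{\|g_\rho-\mathcal S_Mf_\lambda^*\|_{L^2}}_{\text{bias}}+\underbrace{\|\mathcal S_M(f_\lambda^M-f_\lambda^*)\|_{L^2}}_{\text{variance}} .\tag{3.1}
$$

Propositions A.1 and A.2 estimate the two terms and lead to the following result.

**Theorem 3.5.** *Let Assumptions 3.1–3.4 hold, let $\nu\ge r\vee1$, and put*

$$
a=\begin{cases}1,&0<r\le\frac12,\\ 1+b(2r-1),&\frac12<r\le1,\\ 2r+b-1,&r>1.\end{cases}
$$

*There are constants $C,\bar C$, depending only on $Q,Z,\kappa,R,r,b,c_b$ and the constants in (2.1), with the following property. If $\delta\in(0,1)$,*

$$
\lambda=Cn^{-\frac1{2r+b}}\log^3(2/\delta)\in(0,1]\qquad\text{and}\qquad M\ge n^{\frac a{2r+b}},
$$

*then with probability at least $1-\delta$,*

$$
\|g_\rho-\mathcal S_Mf_\lambda^M\|_{L^2}\le\bar C\,n^{-\frac r{2r+b}}\log^{3r}(2/\delta).
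$$

Assumption 3.4 always holds with $b=1$ and $c_b=\kappa^2$, which gives the basic case.

**Corollary 3.6.** *Let Assumptions 3.1–3.3 hold with $r=\frac12$, and let $\nu\ge1$. For $\lambda=Cn^{-1/2}\log^3(2/\delta)\le1$ and $M\ge\sqrt n$, the squared error is at most $\bar C^2n^{-1/2}\log^3(2/\delta)$ with probability at least $1-\delta$.*

**Discussion.**

- Theorem 3.5 contains the main theorem of Nguyen and Mücke (2025). That theorem has the same assumptions and the same form of $\lambda$, with $\lambda\le1$ built into the definition of $\phi_\lambda$. It requires $n\ge e^{(2r+b)/(2r+b-1)}$ and $M\ge\tilde C\log(n)\,n^{a'/(2r+b)}$, where $a'=a$ for $r\le1$ and $a'=2r\ge a$ for $r>1$. These conditions imply ours already with $\tilde C=1$. Moreover, our constants do not involve $p$.

- Their bound is stated with the factor $\log^{3r+1}(1/\delta)$ and derived with $\log^{3r+1}(2/\delta)$. Up to a constant, our factor is smaller than the second for all $\delta$, and smaller than the first for $\delta\le\frac12$. For $\delta>\frac12$ the first form follows with a constant depending on $\delta$. This dependence cannot be avoided: for $K_\infty\equiv K_M\equiv1$ and $y\equiv1$, KRR has the deterministic error $\lambda/(1+\lambda)$, which does not vanish as $\delta\to1$.

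- Several ideas are borrowed. The splitting of the variance is that of Nguyen and Mücke, and the exponent $a$ for $r\in[\frac12,1]$ is due to Rudi and Rosasco (2017). Applying the Monte Carlo error to one fixed vector goes back to Rahimi and Recht (2008) and underlies the work of Lanthaler and Nelsen (2023). Shrinking an error geometrically with independent blocks is the golfing scheme of Gross (2011). He uses it together with the operator Bernstein inequality, whereas here a truncated version replaces that inequality. Comparing Hilbert–Schmidt norms in two eigenbases is classical; see the argument credited to Maurer in De Vito, Rosasco and Toigo (2014).

- The constants are not optimized. They grow with the number $J$ of blocks, which is large when $2r+b$ is close to $1$ or $r$ is slightly above $\frac12$.

## 4 Conclusion

In the regime $2r+b>1$, the optimal rates for spectral methods with random features follow from concentration of vectors alone, and the number of features needs no logarithmic factor. The strict inequality is what allows a fixed number of blocks, so the argument does not cover $2r+b\le1$.

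## A Appendix

Appendix I derives the theorem from the operator comparison in Appendix II and the concentration bounds in Appendix III. Appendix II relies only on Appendix III.

We abbreviate $g=g_\rho$, $f=f_\lambda^M$, $f^*=f_\lambda^*$ and $\mathcal L=\mathcal L_\infty$, and drop the index $M$ from $\mathcal S,\Sigma,\widehat\Sigma,K_x$. Throughout, $s=r\vee1$. The symbol $\lesssim$ hides constants of the kind allowed in Theorem 3.5.

**Normalization.** We may assume $c_b\ge1$ and $\kappa=1$. Indeed, if $\kappa>1$, divide the features by $\kappa$ and replace $\lambda$, $\phi_\lambda(t)$, $R$ by $\lambda/\kappa^2$, $\kappa^2\phi_\lambda(\kappa^2t)$, $\kappa^{2r}R$. This preserves the estimator, the assumptions and (2.1), and only rescales $C$ and $\bar C$. The value $\phi_\lambda(0)$ affects neither $f$ nor $f^*$, so we set it to $0$. Then (2.1) gives

$$
|\phi_\lambda(t)|\lesssim\frac1{t+\lambda},\qquad|r_\lambda(t)|\lesssim\frac{\lambda^s}{(t+\lambda)^s}\qquad(0\le t\le1).\tag{A.1}
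$$

**The sampling model.** Let $T,T_1,\dots,T_m$ be i.i.d. positive operators on a Hilbert space $H$ with $\operatorname{tr}T\le1$, and let

$$
A=\mathbb ET,\qquad\widehat A=\frac1m\sum_{j=1}^mT_j,\qquad\lambda\in(0,1],\qquad d\ge1\vee\mathcal N_A(\lambda),\qquad\ell\ge1 .
$$

We use two instances. In both, Assumption 3.2 gives $\operatorname{tr}T\le1$ almost surely.

- *Features.* Here $H=L^2$ and $T=\sum_i\varphi^{(i)}(\cdot,\omega)\otimes\varphi^{(i)}(\cdot,\omega)$, so $(A,\widehat A,m)=(\mathcal L,\mathcal L_M,M)$. We take $d=c_b\lambda^{-b}$.
- *Data, given the features.* Here $H=\mathcal H_M$ and $T=K_xK_x^*$, so $(A,\widehat A,m)=(\Sigma,\widehat\Sigma,n)$. We take $d=10c_b\lambda^{-b}$, as Proposition A.1 will permit.

### A.1 Appendix I

Let $J=\lceil1/(2r-1)\rceil$ if $r>\frac12$, and $J=\lceil1/(2r+b-1)\rceil$ otherwise. Put $\Gamma=5120Jc_b$. In the next two propositions we assume

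$$
n\ge\Gamma\ell\,\lambda^{-(2r+b)},\qquad M\ge\Gamma\ell\,\lambda^{-a}.\tag{A.2}
$$

Since $a\ge1$, we have $M\lambda\ge\ell$, so Proposition A.5 applies to the features. The choice of $J$ gives $1+b/J\le2r+b$, and also $1+b/J\le a$ if $r>\frac12$. Hence the hypothesis $m\lambda\ge512J\ell d^{1/J}$ of Proposition A.3 holds for the data, and for the features if $r>\frac12$.

We begin with the bias and the other quantities that depend only on the features.

**Proposition A.1.** *With probability at least $1-2(J+4)e^{-\ell}$, we have $\mathcal N_\Sigma(\lambda)\le10c_b\lambda^{-b}$ and*

$$
\|g-\mathcal Sf^*\|\lesssim\lambda^r,\qquad\lambda^s\|\Sigma_\lambda^{1/2-s}f^*\|\lesssim\lambda^r,\qquad\|f^*\|\lesssim1+\lambda^{r-1/2}.
$$

*Proof.* The operators $\Sigma$ and $\mathcal L_M$ have the same nonzero eigenvalues, so the first claim is Proposition A.5 b). By (A.1) and the singular value decomposition of $\mathcal S$,

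$$
\|g-\mathcal Sf^*\|=\|r_\lambda(\mathcal L_M)g\|\lesssim\lambda^s\|\mathcal L_{M,\lambda}^{-s}g\|,\qquad
\|\Sigma_\lambda^{1/2-q}f^*\|=\|\mathcal L_M^{1/2}\mathcal L_{M,\lambda}^{1/2-q}\phi_\lambda(\mathcal L_M)g\|\lesssim\|\mathcal L_{M,\lambda}^{-q}g\| .
$$

Taking $q=\frac12$ and $q=s$, it suffices to prove

$$
\text{(i)}\quad\|\mathcal L_{M,\lambda}^{-1/2}g\|\lesssim1+\lambda^{r-1/2},\qquad\qquad\text{(ii)}\quad\lambda^s\|\mathcal L_{M,\lambda}^{-s}g\|\lesssim\lambda^r .
$$

(i) The vector $w=\mathcal L_\lambda^{-1}g$ is deterministic. By the source condition, $\theta:=\|\mathcal L_\lambda^{1/2}w\|\le R(1+\lambda^{r-1/2})$. Let $\eta=(\mathcal L-\mathcal L_M)w$. Then $\|w\|\le\theta/\sqrt\lambda$, and (A.7) gives $\|\eta\|\le8\sqrt\lambda\,\theta$. Since $g=\mathcal L_{M,\lambda}w+\eta$ and $\langle\mathcal L_{M,\lambda}w,w\rangle=\theta^2-\langle w,\eta\rangle$,

$$
\|\mathcal L_{M,\lambda}^{-1/2}g\|^2=\theta^2+\langle w,\eta\rangle+\|\mathcal L_{M,\lambda}^{-1/2}\eta\|^2\le(1+8+64)\,\theta^2 .
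$$

(ii) For $r\le\frac12$ this follows from (i), because $\lambda\|\mathcal L_{M,\lambda}^{-1}g\|\le\sqrt\lambda\,\|\mathcal L_{M,\lambda}^{-1/2}g\|$. For $r>\frac12$ put

$$
u=\mathcal L_\lambda^{-s}g,\qquad G=\lambda^s(\mathcal L_{M,\lambda}^{-s}\mathcal L_\lambda^s-I),\qquad\tau=\lambda^{1-b}.
$$

Then $\lambda^s\mathcal L_{M,\lambda}^{-s}g=\lambda^su+Gu$ and $\lambda^s\|u\|\le R\lambda^r$, so it remains to bound $Gu$. Proposition A.3 b) and (A.2) give $\|G\|\lesssim\lambda^{a/2}\tau^{1/2}$.

- *Case $r>1$.* Here $\|u\|\le R$ and $\lambda^{a/2}\tau^{1/2}=\lambda^r$, so $\|Gu\|\lesssim\lambda^r$.

- *Case $\frac12<r\le1$.* Here $G=\lambda\mathcal L_{M,\lambda}^{-1}(\mathcal L-\mathcal L_M)$. Write $u=u_1+u_2$, where $u_1$ is the projection of $u$ onto the eigenspaces of $\mathcal L$ with eigenvalue at most $\tau$. The source condition gives $\|\mathcal L_\lambda^{1/2}u_1\|\le R\tau^{r-1/2}$ and $\|u_2\|\le R\tau^{r-1}$. Applying (A.7) to the deterministic vector $u_1$, we get
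$$
\|Gu\|\le\|(\mathcal L-\mathcal L_M)u_1\|+\|G\|\,\|u_2\|\lesssim\lambda^{a/2}\tau^{r-1/2}=\lambda^r .
$$

We used Proposition A.3 at most once and Proposition A.5 at most three times, which gives the stated probability. ∎

Next we bound the variance.

**Proposition A.2.** *Fix features for which the conclusions of Proposition A.1 hold. With probability at least $1-2(J+3)e^{-\ell}$ over the data, $\|\mathcal S(f-f^*)\|\lesssim\lambda^r$.*

*Proof.* Proposition A.3, applied to the data, gives

$$
\|\widehat\Sigma_\lambda^{-1/2}\Sigma_\lambda^{1/2}\|\lesssim1,\qquad\|\widehat\Sigma_\lambda^{1/2-s}\Sigma_\lambda^{s-1/2}\|\lesssim1 .\tag{A.3}
$$

The first bound is part a), and for $s=1$ the second is the same. For $s=r>1$ the second follows from part b) with $q=s-\frac12$, since $\lambda^{-r}\sqrt{\lambda d\ell/n}\lesssim\sqrt\lambda$.

Let $z=\frac1n\sum_jK_{x_j}(y_j-f^*(x_j))$, so that $f-f^*=\phi_\lambda(\widehat\Sigma)z-r_\lambda(\widehat\Sigma)f^*$. By (A.3), (A.1) and Proposition A.1,

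$$
\|\mathcal S(f-f^*)\|\lesssim\|\widehat\Sigma_\lambda^{1/2}(f-f^*)\|\lesssim\|\widehat\Sigma_\lambda^{-1/2}z\|+\lambda^s\|\widehat\Sigma_\lambda^{1/2-s}f^*\|\lesssim\|\Sigma_\lambda^{-1/2}z\|+\lambda^r .
$$

The vector $\Sigma_\lambda^{-1/2}z$ is the difference of the empirical means of

$$
\xi=\Sigma_\lambda^{-1/2}K_xy\qquad\text{and}\qquad\xi'=\Sigma_\lambda^{-1/2}K_xf^*(x).
$$

Its expectation $\Sigma_\lambda^{-1/2}\mathcal S^*(g-\mathcal Sf^*)$ has norm at most $\|g-\mathcal Sf^*\|\lesssim\lambda^r$.

The variable $\|\Sigma_\lambda^{-1/2}K_x\|^2$ is at most $1/\lambda$ and has mean at most $\mathcal N_\Sigma(\lambda)\le d$. Also $\|f^*(x)\|\le\|f^*\|$ and $\|f^*(x)\|\le Q+\|g(x)-f^*(x)\|$. With Assumption 3.1, this yields

$$
\mathbb E\|\xi\|^k\le\tfrac12k!\Big(\frac Z{\sqrt\lambda}\Big)^{k-2}Q^2d,\qquad
\|\xi'\|\le\frac{\|f^*\|}{\sqrt\lambda},\qquad
\mathbb E\|\xi'\|^2\le2Q^2d+\frac2\lambda\|g-\mathcal Sf^*\|^2 .
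$$

So Proposition A.4 applies to both $\xi$ and $\xi'$ with

$$
B\lesssim\lambda^{-1/2}+\lambda^{r-1}\lesssim\lambda^{-r-b},\qquad\sigma^2\lesssim\lambda^{-b}+\lambda^{2r-1}\lesssim\lambda^{-b},
$$

where we used $2r+b>1$. Since $\ell/n\le\lambda^{2r+b}$, each of the two empirical means is within $4(B\ell/n+\sigma\sqrt{\ell/n})\lesssim\lambda^r$ of its expectation. Hence $\|\Sigma_\lambda^{-1/2}z\|\lesssim\lambda^r$. We used Proposition A.3 once and Proposition A.4 twice. ∎

*Proof of Theorem 3.5.* Take

$$
\ell=\log\frac{4J+14}\delta,\qquad C=\frac{\Gamma\log(4J+14)}{\log^32}.
$$

Since $\ell\le\frac{\log(4J+14)}{\log2}\log(2/\delta)$, the number $t=C\log^3(2/\delta)$ satisfies $t\ge\Gamma\ell\ge1$. Therefore $n\lambda^{2r+b}=t^{2r+b}\ge\Gamma\ell$ and $M\lambda^a\ge t^a\ge\Gamma\ell$, which is (A.2).

The data are independent of the features, so the conclusions of Propositions A.1 and A.2 hold together with probability at least $1-(4J+14)e^{-\ell}=1-\delta$. On this event, (3.1) bounds the error by a constant times $\lambda^r=C^rn^{-r/(2r+b)}\log^{3r}(2/\delta)$. ∎

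### A.2 Appendix II

**Proposition A.3.** *In the sampling model, let $J\in\mathbb N$, $s\ge1$ and $m\lambda\ge512J\ell d^{1/J}$. With probability at least $1-2(J+1)e^{-\ell}$,*

$$
\begin{aligned}
&\text{a)}\quad A_\lambda\preceq8J^2\widehat A_\lambda,\\
&\text{b)}\quad\lambda^s\|\widehat A_\lambda^{-q}A_\lambda^q-I\|\le12\,s\,2^sJ\sqrt{\lambda d\ell/m}\qquad\text{for all }q\in[0,s].
\end{aligned}
$$

*Proof.* a) Take $J$ disjoint blocks of $m'=\lfloor m/J\rfloor\ge m/(2J)$ samples, with block means $\widehat A^{(1)},\dots,\widehat A^{(J)}$. By hypothesis,

$$
\varepsilon:=8\sqrt{\ell/(m'\lambda)}\le\tfrac12d^{-1/(2J)} .
$$

Define

$$
W_j=A_\lambda^{-1/2}\widehat A^{(j)}_\lambda A_\lambda^{-1/2}\succeq0,\qquad F_j=(I-W_j)_+,
$$

where $(\cdot)_+$ is the positive part. As $F_j$ is a function of $W_j$, the corresponding scalar inequalities on $[0,\infty)$ give

$$
\|F_j\|\le1,\qquad F_j^2\preceq(I-W_j)^2,\qquad(I-F_j)^2\preceq W_j .\tag{A.4}
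$$

Let $V_0=I$ and $V_j=F_j\cdots F_1$. The contraction $V_{j-1}$ is independent of block $j$, and $I-W_j=A_\lambda^{-1/2}(A-\widehat A^{(j)})A_\lambda^{-1/2}$. Apply (A.6) to block $j$, conditionally on the earlier blocks. With probability at least $1-2Je^{-\ell}$ we obtain, for all $j\le J$,

$$
\|V_j\|_{HS}\le\|(I-W_j)V_{j-1}\|_{HS}\le\varepsilon\min\{\|V_{j-1}\|_{HS},\sqrt d\}.
$$

Hence $\|V_J\|\le\varepsilon^J\sqrt d\le\frac12$.

Now use the telescoping sum $I-V_J=\sum_jF_J\cdots F_{j+1}(I-F_j)$. By (A.4) and the Cauchy–Schwarz inequality, every $v\in H$ satisfies

$$
\tfrac12\|v\|\le\|(I-V_J)v\|\le\sum_{j=1}^J\|(I-F_j)v\|\le\Big(J\sum_{j=1}^J\langle W_jv,v\rangle\Big)^{1/2}.
$$

Thus $I\preceq4J\sum_jW_j$. Since every $T_i+\lambda I$ is positive,

$$
A_\lambda\preceq4J\sum_{j=1}^J\widehat A^{(j)}_\lambda\preceq4J\frac m{m'}\widehat A_\lambda\preceq8J^2\widehat A_\lambda .
$$

b) Choose orthonormal eigenbases $(e_j)$ of $A_\lambda$ and $(\hat e_i)$ of $\widehat A_\lambda$, with eigenvalues $\alpha_j,\hat\alpha_i\in[\lambda,2]$. Then

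$$
\begin{aligned}
\langle\hat e_i,(\widehat A_\lambda^{-q}A_\lambda^q-I)e_j\rangle&=\big((\alpha_j/\hat\alpha_i)^q-1\big)\langle\hat e_i,e_j\rangle,\\
\langle\hat e_i,\widehat A_\lambda^{-s}(A-\widehat A)e_j\rangle&=\hat\alpha_i^{-s}(\alpha_j-\hat\alpha_i)\langle\hat e_i,e_j\rangle .
\end{aligned}
$$

For $\alpha,\hat\alpha\in(0,2]$, monotonicity in the exponent and the mean value theorem give

$$
|(\alpha/\hat\alpha)^q-1|\le|(\alpha/\hat\alpha)^s-1|\le s2^{s-1}\hat\alpha^{-s}|\alpha-\hat\alpha| .
$$

Squaring and summing over $i,j$, and then using a), we get

$$
\|\widehat A_\lambda^{-q}A_\lambda^q-I\|_{HS}\le s2^{s-1}\|\widehat A_\lambda^{-s}(A-\widehat A)\|_{HS}\le s2^{s-1}\lambda^{1/2-s}\sqrt8\,J\,\|A_\lambda^{-1/2}(A-\widehat A)\|_{HS}.
$$

By (A.6) with $V=I$ and taking adjoints, the last norm is at most $8\sqrt{d\ell/m}$ with probability at least $1-2e^{-\ell}$. ∎

### A.3 Appendix III

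The one result we import is Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986; see also Pinelis, 1994, Theorem 3.3). It states that centered i.i.d. vectors with $\mathbb E\|\xi_1\|^k\le\frac12k!\,B^{k-2}\sigma^2$ for all integers $k\ge2$ satisfy

$$
\mathbb P\Big(\Big\|\frac1m\sum_{j=1}^m\xi_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{mt^2}{2(\sigma^2+Bt)}\Big)\qquad(t>0).\tag{A.5}
$$

We use it in the following uncentered form.

**Proposition A.4 (Bernstein).** *Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d. in a Hilbert space, with $\mathbb E\|\xi\|^k\le\frac12k!\,B^{k-2}\sigma^2$ for all integers $k\ge2$. This holds in particular if $\|\xi\|\le B$ and $\mathbb E\|\xi\|^2\le\sigma^2$. With probability at least $1-2e^{-\ell}$,*

$$
\Big\|\frac1m\sum_{j=1}^m\xi_j-\mathbb E\xi\Big\|\le4\Big(\frac{B\ell}m+\sigma\sqrt{\frac\ell m}\Big).
$$

*Proof.* Since $\mathbb E\|\xi-\mathbb E\xi\|^k\le2^k\,\mathbb E\|\xi\|^k$, the bound (A.5) applies to the centered vectors with $2B$ and $2\sigma$. Take $t=4B\ell/m+\sigma\sqrt{8\ell/m}$. ∎

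**Proposition A.5.** *In the sampling model, let $m\lambda\ge\ell$, and let $V$ be a fixed bounded operator from a Hilbert space into $H$. Each of the following holds with probability at least $1-2e^{-\ell}$:*

$$
\text{a)}\quad\|(A-\widehat A)A_\lambda^{-1/2}V\|_{HS}\le8\sqrt{\ell/m}\,\min\{\|V\|_{HS},\sqrt d\,\|V\|\},\tag{A.6}
$$

$$
\text{b)}\quad\mathcal N_{\widehat A}(\lambda)\le10d .
$$

*For a fixed $w\in H$, the choice $V:\mathbb R\to H$, $t\mapsto tA_\lambda^{1/2}w$, turns a) into*

$$
\|(A-\widehat A)w\|\le8\sqrt{\ell/m}\,\|A_\lambda^{1/2}w\| .\tag{A.7}
$$

*Proof.* a) Let $\mu$ be the minimum in (A.6). Since $d\ge1$, we have $\|V\|\le\mu$. Regard $\xi=TA_\lambda^{-1/2}V$ as a vector in the Hilbert space of Hilbert–Schmidt operators. From $\|T\|_{HS}\le1$ and $T^2\preceq T$ we get

$$
\|\xi\|_{HS}\le\mu/\sqrt\lambda,\qquad\mathbb E\|\xi\|_{HS}^2\le\operatorname{tr}(V^*AA_\lambda^{-1}V)\le\mu^2 .
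$$

Proposition A.4 and $\ell\le m\lambda$ give (A.6).

b) The real variable $\operatorname{tr}(TA_\lambda^{-1})$ lies in $[0,1/\lambda]$ and has mean at most $d$, so its second moment is at most $d/\lambda$. Proposition A.4 gives $\operatorname{tr}(\widehat AA_\lambda^{-1})\le d+4(1+\sqrt d)\le9d$.

The operator $P=\widehat A\widehat A_\lambda^{-1}$ satisfies $P\preceq I$ and $\lambda P\preceq\widehat A$. Inserting $I=AA_\lambda^{-1}+\lambda A_\lambda^{-1}$, we conclude that

$$
\mathcal N_{\widehat A}(\lambda)=\operatorname{tr}(PAA_\lambda^{-1})+\operatorname{tr}(\lambda PA_\lambda^{-1})\le\mathcal N_A(\lambda)+\operatorname{tr}(\widehat AA_\lambda^{-1})\le10d .\qquad∎
$$
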